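# From Random Identifiers to Exact Invariance in Graph Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Random node identifiers (IDs) make Graph Neural Networks (GNNs) more expressive, but they make predictions depend on the IDs drawn. We show that, on bounded-degree graphs, this dependence can be removed without losing expressive power. We construct a linear-time network that is exactly ID-invariant by design: it counts neighborhoods ordered by their IDs and reduces the counts modulo an integer lattice. We then prove that this design is complete. For every GNN that pools finite-precision embeddings, invariant or not, the resulting coset at a suitable radius determines the output distribution to any desired accuracy, uniformly over all graph sizes. In particular, whatever such a GNN predicts with probability bounded above one half, an exactly invariant GNN predicts with certainty. When all occurring neighborhood types are frequent, an explicit version holds for widths close to the square root of the number of nodes. The coset contains only boundedly many bits beyond neighborhood counts. These bits escape every level of the Weisfeiler–Leman hierarchy, and they are lost if invariance is imposed on the final node embeddings.

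## 1 Introduction

Message-passing GNNs distinguish no more graphs than the one-dimensional Weisfeiler–Leman test (1-WL) [Xu et al., 2019; Morris et al., 2019]. Random IDs remove this limitation [Sato et al., 2021; Abboud et al., 2021], but two runs on the same graph may then disagree.

Bechler-Speicher et al. [2025] measured this effect by the *invariance ratio*, the probability of the most likely prediction. They showed that requiring invariance in every layer cancels the benefit of IDs, and proposed ICON, a regularizer on the final node embeddings. They left two broad questions open. Which functions can be computed under the various invariance requirements? Can a network keep the benefit of IDs while being invariant by design?

For node-level outputs and unrestricted layers, ID-invariant networks compute exactly the functions of a bounded-radius neighborhood [Soeteman et al., 2026]. Graph-level outputs are harder. Every node embedding may depend on the IDs while the dependence cancels after pooling. Moreover, a network with invariance ratio $0.9$ could exploit a statistical signal that no exactly invariant network can use.

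We answer both questions for graph-level tasks on bounded-degree graphs. The cancellations are described by an explicit integer lattice, and no additional statistical signal exists.

**Main contributions.**

1. We construct a GNN that is exactly ID-invariant for every choice of its trainable readout. It computes an invariant that we call the *characteristic coset* (Theorem 3.1).
2. We prove that characteristic cosets determine the output distribution of every GNN with random IDs and finite-precision pooling, to any accuracy (Theorem 4.1). Hence any invariance ratio bounded above $1/2$ can be raised to $1$ without changing the predicted function (Corollary 4.2).
3. We prove a quantitative version for networks of polynomial width. Its radius is linear in the depth and independent of the weights and the ID distribution (Theorem 4.3).
4. We show that invariance after pooling is strictly more expressive than invariance of the final embeddings (Theorem 5.1). On graphs without short cycles, the gain over 1-WL disappears (Theorem 5.2).

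## 2 Related work

### 2.1 Node identifiers in GNNs

Universality results for IDs allow the network to grow with the graph [Loukas, 2020; Abboud et al., 2021]. The closest results for a single network on all graph sizes are those of Soeteman et al. [2026] and Nerem et al. [2026].

Soeteman et al. study exactly invariant node classifiers. Among other results, they show that continuous classifiers that never output the decision threshold gain nothing from IDs. Nerem et al. study expected outputs under a uniform Lipschitz bound. They reduce random features to finitely many colors, prove non-universality, and show that random colors are incomparable with higher-order WL. Le and Weber [2026] prove a limitation on high-girth graphs for mean pooling with a Lipschitz readout. Our results assume neither invariance nor continuity, and they control the whole distribution of the unnormalized pooled sum.

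### 2.2 Invariant neural networks

Relational pooling obtains invariance by averaging over node orderings [Murphy et al., 2019]. Structural message passing gives each node a state indexed by all nodes [Vignac et al., 2020]. Our network uses one ordering and states whose dimension is independent of the graph size.

### 2.3 Local formulas that use an order

Reducing IDs to their relative order by Ramsey theory is due to Naor and Stockmeyer [1995]. Lemma A.1 uses an ultrafilter form of this idea. Levitt and Rourke [1978] showed that characteristic classes of triangulated manifolds have local formulas in a vertex order, and that rational classes need no order. This motivates our terminology.

Niemistö showed that an order can be used to select local representatives whose discrepancies sum to a non-local modular invariant; see Harwath and Schweikardt [2016, Example 2.6]. Theorem 5.1 applies that idea to the graphs of Cai et al. [1992]. Separating rare from frequent neighborhood types is a standard technique for order-invariant logics [Grange, 2022].

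## 3 Invariance to IDs by design

In this section we define the model and construct the invariant network. Full proofs are in the Appendix.

**Preliminaries.** Fix a degree bound $\Delta$ and a finite set of node features. All graphs are finite, simple and undirected, with degrees at most $\Delta$. All constants may depend on $\Delta$ and the feature set. The *$r$-ball* of $v$ is the subgraph induced by the nodes within distance $r$ of $v$, rooted at $v$ and carrying its features. Its *type* is its isomorphism class. The *$r$-ball counts* of a graph record how many nodes have each type.

A *GNN-R* of depth $L\ge1$ receives IDs $I=(I_v)$ in a Euclidean space. It applies $L$ message-passing layers, each an arbitrary measurable function of a node's state and the multiset of its neighbors' states. The final embedding $\phi_v(I)$ is therefore a function of the $L$-ball of $v$ with its IDs. The output is

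$$
f(G,I)=\psi(S_G(I)),\qquad S_G(I)=\sum_v\phi_v(I),
$$

where the readout $\psi$ is arbitrary.

We assume that the final embeddings have *finite precision*: they lie in a finite subset of $\mathbb Z^w$. IDs and hidden states may be exact real vectors. By one-hot encoding, this model covers every permutation-invariant pooling of finite-precision embeddings. Some restriction is necessary, because one exact real sum can encode the entire graph.

The network is *ID-invariant* on $G$ if its output is the same for all assignments of distinct IDs. *Random IDs* are drawn independently from a fixed atomless distribution. We write $\mu_G$ for the resulting law of $S_G(I)$, and $d_{\rm TV}$ for total variation distance.

A linear order $<$ on the nodes induces an order on each ball. Let $h_r(G,<)$ be the integer vector that counts the isomorphism types of ordered $r$-balls.

**Definition (Characteristic coset).** Let $\Lambda_r(G)$ be the group generated by all differences $h_r(G,<)-h_r(G,<')$. The characteristic coset of $G$ at radius $r$ is

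$$
c_r(G)=h_r(G,<)+\Lambda_r(G).
$$

This set does not depend on the chosen order. It determines the $r$-ball counts, by forgetting orders, and determines $c_{r'}(G)$ for $r'\le r$, by restricting balls. Any homomorphism that is constant on the vectors $h_r(G,<)$ is constant on $c_r(G)$.

Although the definition involves every order, one forward pass suffices.

**Theorem 3.1.** *For each $r$, there is a GNN-R of depth $2r+1$ that outputs a canonical encoding of $c_r(G)$ for every graph and every assignment of distinct IDs. It uses $O(n)$ arithmetic operations and comparisons on $n$-node graphs.*

*Among graphs with the same $r$-ball counts, $c_r$ takes a number of values bounded in terms of $r$ alone. If two such graphs have the same lattice $\Lambda_r$, their cosets differ by an element of finite order.*

The proof shows that $\Lambda_r(G)$ is generated by moving one node in the order, and that the effect of a move is visible in that node's $2r$-ball. Any trainable function of the encoding is ID-invariant, before and after training.

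## 4 Theoretical analysis of random IDs and exact invariance

We now show that this design loses nothing. The networks in this section need not be invariant in any sense.

**Theorem 4.1.** *For every GNN-R with random IDs and every $\varepsilon>0$, there is an $r$ such that, for all graphs $G,H$,*

$$
c_r(G)=c_r(H)\quad\Longrightarrow\quad d_{\rm TV}(\mu_G,\mu_H)\le\varepsilon .
$$

The proof separates the pooled sum into Gaussian fluctuations along a lattice and a residue modulo that lattice. Ball counts determine the fluctuations, and the characteristic coset determines the law of the residue.

**Corollary 4.2.** *For a function $F$ on any class $\mathcal G$ of graphs, the following are equivalent.*

1. *For some $\delta>0$, a GNN-R with random IDs outputs $F(G)$ with probability at least $1/2+\delta$ for every $G\in\mathcal G$.*
2. *For some $r$, the value $F(G)$ is determined by $c_r(G)$ on $\mathcal G$.*
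3. *A GNN-R that is ID-invariant on all graphs computes $F$ on $\mathcal G$.*

Indeed, under (1), $F(G)\ne F(H)$ forces $d_{\rm TV}(\mu_G,\mu_H)\ge2\delta$. Theorem 4.1 with $\varepsilon=\delta$ gives (2). Theorem 3.1 gives (3) from (2), and (3) implies (1).

The radius in Theorem 4.1 depends on the network. One might therefore hope that a network whose width grows with the graph sees more. The next theorem rules this out in a polynomial range.

**Theorem 4.3.** *Fix $L$ and $\eta\in(0,1)$, and put $r=10L\lceil10/\eta\rceil$. Let $G,H$ be $n$-node graphs with $c_r(G)=c_r(H)$. Suppose every $2L$-ball type that occurs in $G$ occurs at least $m$ times. Consider any depth-$L$ GNN-R whose final embedding consists of $w$ nonnegative $p$-bit integers, and put $B=w(p+\log_2 n)$. If $B^2\le mn^{-\eta}$, then*

$$
d_{\rm TV}(\mu_G,\mu_H)\le Cn^{-\eta/2}.
$$

*The constant $C$ depends only on $L$ and $\eta$. The network and the ID distribution may be chosen with knowledge of $G$ and $H$.*

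When $m=\Omega(n)$, this permits any fixed exponent of width below $1/2$. Some bound on $B$ is necessary. Nodes can hash their IDs to names in $[n^3]$, encode oriented edges as nonzero elements of a prime field of polynomial size, and pool the first $\Delta n$ power sums. This recovers the graph with high probability using $B=O(n\log n)$.

To prove Theorem 4.3, we expand the Fourier transforms of $\mu_G$ and $\mu_H$ over connected clusters of nodes. Equality of the cosets cancels all small clusters. Hypercontractivity bounds the remaining terms in total variation.

## 5 Where invariance should be enforced

ICON penalizes the difference between the final node embeddings under two draws of the IDs. For graph-level tasks, zero penalty is a stronger requirement than invariance of the prediction.

**Theorem 5.1.**

1. *If the ICON penalty of a depth-$L$ GNN-R vanishes almost surely on a class of graphs, its output on that class is almost surely determined by the $L$-ball counts.*
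2. *For every $k$, there are graphs $G_k,H_k$ of degree at most five, with binary features, that have equal $k$-ball counts and are indistinguishable by $k$-WL, but satisfy $c_2(G_k)\ne c_2(H_k)$. One two-layer GNN-R, pooling one bit per node, is ID-invariant on all these graphs and separates every pair.*

Part (2) also gives a graph-level answer to the question of Bechler-Speicher et al. of whether two layers suffice to exceed 1-WL. The example has short cycles, and these are necessary.

**Theorem 5.2.** *If $G,H$ have girth at least $4r+4$ and are indistinguishable by 1-WL, then $c_r(G)=c_r(H)$.*

For example, take any two featureless $d$-regular graphs on $n$ nodes with sufficiently large constant girth. One may be a bipartite expander and the other disconnected and non-bipartite. By Theorems 4.3 and 5.2, every depth-$L$ GNN-R with $B\le n^{(1-\eta)/2}$ has asymptotically the same output distribution on both.

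## 6 Conclusions

On bounded-degree graphs with finite-precision pooling, bounded-error prediction from random IDs, exact ID-invariance, and invariance by design have the same expressive power. That power consists of neighborhood counts and boundedly many additional bits. Keeping those bits requires enforcing invariance after pooling. These are expressivity results: the constants in our construction grow rapidly with the radius, and we make no empirical claim.

## A Proofs

### A.1 Proof of Theorem 3.1

Moving $v$ in the order affects only the $r$-balls that contain $v$. The change in $h_r$ is therefore determined by the old and new orders on the $2r$-ball of $v$. For each $2r$-ball type $\tau$, let $M_\tau$ be the finite set of changes obtained in this way.

Every vector in $M_\tau$ is realized in every graph containing $\tau$: place all nodes outside the ball last. Any two orders are joined by single-node moves. Hence

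$$
\Lambda_r(G)=\langle M_\tau:\tau\text{ occurs in }G\rangle. \tag{1}
$$

In $2r+1$ layers, each node collects its $2r$-ball, using IDs to recognize repeated nodes. It orders the IDs lexicographically and emits the one-hot code of its ordered ball. The pooled vector determines $h_r(G,<)$ and the occurring types. The readout returns the Hermite normal form of (1) and the reduction of $h_r(G,<)$ by that basis. There are finitely many lattices (1), so their bases can be precomputed. All dimensions are independent of $n$.

Let $\bar h$ be the average of $h_r(G,<)$ over all orders. It depends only on the $r$-ball counts, and $h_r(G,<)-\bar h$ lies in the rational span of $\Lambda_r(G)$. If $G,H$ have the same counts and the same lattice $\Lambda$, the difference of their histograms is thus an integer vector in the rational span of $\Lambda$. Its class modulo $\Lambda$ belongs to the torsion subgroup, which is finite. Since there are finitely many possible lattices, the bound follows. ∎

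### A.2 Three tools

**Replacing orders by a bounded palette.** Fix $r$. A *coloring* is a map $\chi:V\to\mathbb N$ that gives different colors to distinct nodes within distance $4r$. Let $g(G,\chi)$ be the histogram of colored $r$-balls, an element of the free abelian group $\mathcal F$ on their types. A *recoloring* is a pair of colorings $\chi,\chi'$ that differ at one node. Its *vector* is $g(G,\chi')-g(G,\chi)$.

Let $K_0$ exceed the maximum size of a $4r$-ball by two. Greedy coloring shows that every injective coloring of a ball by $[K]$, with $K\ge K_0$, extends to a coloring of the graph by $[K]$.

**Lemma A.1.** *There are constants $K\ge K_0$ and $C$, depending only on $r$, with the following property. If $G,H$ have $n$ nodes and $c_r(G)=c_r(H)$, they have colorings $\chi_G,\chi_H$ by $[K]$ such that $g(G,\chi_G)-g(H,\chi_H)$ is a sum of at most $Cn$ vectors of recolorings of $G$ or $H$ by $[K]$.*

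*Proof.* Color both graphs by $[K_0]$, and let $x$ be the difference of the histograms. Let $\mathcal T$ be the set of $2r$-ball types in $G$ or $H$. Let $\mathcal M_{\mathcal T}\subseteq\mathcal F$ be generated by the vectors of all recolorings, in any graph, at nodes with type in $\mathcal T$.

Such a vector depends only on the colored $2r$-ball and the root's new color. If these colors lie in $[K]$, where $K\ge K_0$, the vector is realized in $G$ or $H$ using $[K]$. To see this, copy the colors and extend greedily, avoiding both colors of the root.

We claim that $x\in\mathcal M_{\mathcal T}$. Let $\xi:\mathcal F\to\mathbb R/\mathbb Z$ be a homomorphism vanishing on $\mathcal M_{\mathcal T}$. Any two colorings of a graph are joined by recolorings, by first giving all nodes distinct unused colors. Thus $\xi(g(G,\chi))$ is a constant $\xi_G$, and likewise we obtain $\xi_H$.

Fix a nonprincipal ultrafilter on $\mathbb N$. For an ordered ball $b$ with nodes $u_1<\dots<u_s$, define by iterated ultralimits

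$$
\bar\xi(b)=\lim_{i_1}\cdots\lim_{i_s}\ \xi(b\text{ with }u_j\text{ colored }i_j).
$$

The limits exist by compactness, and tuples with repeated colors do not affect them. Extend $\bar\xi$ additively.

Given an order $v_1<\dots<v_n$ on $G$, color $v_j$ by $i_j$ and take the iterated limit of the identity $\xi(g(G,\chi))=\xi_G$. This gives $\bar\xi(h_r(G,<))=\xi_G$ for every order. Hence $\bar\xi$ equals $\xi_G$ on $c_r(G)$, and similarly equals $\xi_H$ on $c_r(H)$. The cosets coincide, so $\xi(x)=0$. Homomorphisms to $\mathbb R/\mathbb Z$ separate the points of $\mathcal F/\mathcal M_{\mathcal T}$, which proves the claim.

The elements of $\mathcal M_{\mathcal T}$ supported on balls colored by $[K_0]$ form a lattice of finite rank. Fix a basis, and write each basis vector as a finite sum of recoloring vectors. Since $\|x\|_1\le2n$, the coordinates of $x$ in this basis are $O(n)$. There are finitely many sets $\mathcal T$, so one choice of $K$ and $C$ serves for all of them. ∎

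**Increments.** For the rest of A.2–A.4, the type of a node means its $2L$-ball type. Let $m_\tau$ be the number of nodes of type $\tau$, and let $D$ be the maximum size of a $4L$-ball.

Products of measures denote convolution, $1$ denotes $\delta_0$, and $\|\cdot\|$ is the $\ell^1$ norm. For a character $\theta$, write $\hat f(\theta)=\sum_x f(x)\theta(x)$. Put

$$
\partial_\lambda=\delta_\lambda-1,\qquad b_\lambda=(1+\delta_\lambda)/2 .
$$

Redrawing the ID of a node of type $\tau$ changes the pooled sum by an *increment* with a symmetric law $\nu_\tau$. The increment depends only on the IDs in the node's $2L$-ball and its new ID. At nodes with pairwise distances greater than $4L$, increments are independent and simultaneous changes add.

For any $q\le\lceil m_\tau/D\rceil$, we can greedily choose $q$ such nodes of type $\tau$ in a graph $X$. Redrawing each with probability $1/2$ preserves the law of the IDs. Therefore

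$$
\mu_X=\mathbb E\big[\delta_{S_X(I)}\,b_{\lambda_1}\cdots b_{\lambda_q}\big], \tag{2}
$$

where the $\lambda_i$ are independent with law $\nu_\tau$. They may be correlated with $S_X(I)$.

**Smoothing in a finite group.**

**Lemma A.2.** *Let $\lambda_1,\dots,\lambda_t$ be independent and identically distributed in an abelian group of size at most $e^B$. For $1\le j\le t$,*

$$
\mathbb E\big\|\partial_{\lambda_1}\cdots\partial_{\lambda_j}b_{\lambda_{j+1}}\cdots b_{\lambda_t}\big\|^2\le\left(\frac{4e(j+2B)}{t}\right)^j .
$$

*Proof.* Fix the $\lambda_i$. Let $x$ be uniform in $\{0,1\}^t$, and put $U=\sum_i x_i\lambda_i$ and $s_J=\prod_{i\in J}(2x_i-1)$. For $|J|=j$,

$$
\Big\|\prod_{i\in J}\partial_{\lambda_i}\prod_{i\notin J}b_{\lambda_i}\Big\|=2^j\,\mathbb E\big|\mathbb E[s_J\mid U]\big| .
$$

The hypercontractive inequality [O'Donnell, 2014, Chapters 9–10] gives, for real $f$ on the cube and $q\ge2$,

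$$
\sum_{|J|=j}(\mathbb E[fs_J])^2\le(q-1)^j\|f\|_{L^{q/(q-1)}}^2 .
$$

For the normalized indicator of an event of probability $\alpha$, the right side is $(q-1)^j\alpha^{-2/q}$. Apply this to the events $U=u$ and average. The average of $1/\alpha$ is at most $e^B$, so Jensen's inequality gives

$$
\sum_{|J|=j}\mathbb E\big(\mathbb E[s_J\mid U]\big)^2\le(q-1)^je^{2B/q}.
$$

Take $q=2+2B/j$. Now average over the $\lambda_i$, and use Cauchy–Schwarz, symmetry among the sets $J$, and $\binom tj\ge(t/j)^j$. ∎

### A.3 Proof of Theorem 4.1

Suppose there are pairs $(G_r,H_r)$ with $c_r(G_r)=c_r(H_r)$ and total variation distance greater than $\varepsilon$ for every $r$. We omit the index $r$ from the graphs. For large $r$, the counts $m_\tau$ agree in $G$ and $H$.

Pass to a subsequence along which each $m_\tau$ is either constant or tends to infinity. Call the corresponding types and nodes *rare* and *frequent*. Let $s$ be the constant number of rare nodes. Let $\mathcal P$ be the finite set of pairs $(\tau,\lambda)$ with $\tau$ frequent and $\nu_\tau(\lambda)>0$. Let $\Lambda\subseteq\mathbb Z^w$ be generated by these vectors $\lambda$.

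**Step 1: the pooled sums have the same law modulo $\Lambda$.** Apply Lemma A.1 at radius $r_0=2L(s+1)$, assuming $r\ge r_0$. Draw independent IDs $a_1,\dots,a_K$, called *anchors*. A coloring $\chi$ of $X\in\{G,H\}$ by $[K]$ defines the assignment $\alpha_v=a_{\chi(v)}$.

Suppose some nodes carry their anchors and the others carry fresh independent IDs. Within any $2L$-ball these IDs are independent, because the colors there are distinct. Changing a frequent node from its anchor to a fresh ID therefore adds an element of $\Lambda$ almost surely. Fix anchors for which this holds almost surely for all of the finitely many colorings and subsets of $G$ and $H$.

Join two rare nodes when their distance is at most $2L$, and call the components *islands*. No $L$-ball meets two islands. Let $\theta$ be a character of $\mathbb Z^w$ that is trivial on $\Lambda$. Refreshing first the rare nodes and then the frequent nodes gives

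$$
\hat\mu_X(\theta)=\theta(S_X(\alpha))\prod_{\text{islands }A}z_A(\chi). \tag{3}
$$

Here $z_A(\chi)$ is the expectation of $\theta$ on the change caused by refreshing only $A$. The colored $r_0$-ball of any node of $A$ determines $A$ and $z_A(\chi)$.

If both Fourier coefficients vanish, they agree. Otherwise, assume $\hat\mu_G(\theta)\ne0$. Then every factor in (3) is nonzero for every coloring of $G$. The same holds for $H$, since each colored $r_0$-ball of $H$ can be copied to $G$ and extended to a coloring.

Assign to each such colored ball the value of $\theta$ on its root's anchored embedding. Multiply this value by $z_A(\chi)$ if the root has the least color in an island $A$. Assign $1$ to all other balls. This defines a homomorphism to $\mathbb C^\times$ that sends $g(X,\chi)$ to $\hat\mu_X(\theta)$ for every $\chi$. It is trivial on the vectors of recolorings of $G$ and $H$ by $[K]$, so Lemma A.1 gives $\hat\mu_G(\theta)=\hat\mu_H(\theta)$. This proves Step 1.

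**Step 2: the fluctuations have the same limit.** Let $E$ be the real span of $\Lambda$, and fix a linear projection $\pi:\mathbb R^w\to E$. Give $E$ the Euclidean norm

$$
|x|_r=\min\Big\{\|y\|_2:\ x=\sum_{(\tau,\lambda)\in\mathcal P}y_{\tau,\lambda}\sqrt{m_\tau}\,\lambda\Big\},
$$

and identify it isometrically with a fixed Euclidean space. On bounded subsets of $E$, the norms $|\cdot|_r$ tend uniformly to zero.

Reveal the IDs one at a time, and write $S_X-\mathbb ES_X=\sum_vY_v$ as a sum of martingale differences. Each $Y_v$ is a conditional expectation of an increment at $v$. It depends only on the IDs in the $2L$-ball of $v$, and lies almost surely in the convex hull of the support of $\nu_\tau$, where $\tau$ is the type of $v$.

Thus $|\pi Y_v|_r\le y_v$, where $y_v=m_\tau^{-1/2}$ for frequent nodes and $y_v=o(1)$ for the $s$ rare nodes. Consequently,

$$
\sum_v y_v^2=O(1),\qquad \sum_vy_v^j\to0\quad(j\ge3).
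$$

A joint cumulant of the $Y_v$ vanishes unless their nodes are connected by steps of length at most $4L$. For fixed $j$, each node lies in boundedly many such $j$-tuples. By the arithmetic–geometric mean inequality, the order-$j$ cumulants of $\pi(S_X-\mathbb ES_X)$ are $O_j(\sum_vy_v^j)$. The covariances are therefore bounded, and all higher cumulants tend to zero.

The $3L$-ball counts determine the mean and covariance of $S_X$, so these agree for $G$ and $H$. Along a further subsequence, the method of moments gives the same Gaussian limit for both graphs. We can therefore couple ID assignments $I^\circ,J^\circ$ so that

$$
\big|\pi(S_G(I^\circ)-S_H(J^\circ))\big|_r\to0\quad\text{in probability}.
$$

**Step 3: combining the couplings.** Redrawing the frequent nodes one at a time adds elements of $\Lambda$. Hence $S_X$ modulo $\Lambda$ is almost surely a function of the rare IDs alone.

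Redraw the rare IDs in both graphs, independently of $(I^\circ,J^\circ)$. By Step 1, we can couple these draws so that the residues agree. Each resulting assignment $I,J$ has the correct law, and each pooled sum changes by a bounded vector. Thus $x=S_G(I)-S_H(J)$ lies in $\Lambda$, and $|x|_r\to0$ in probability.

Express $x$ using the real coefficients in the definition of $|x|_r$, and round each coefficient of $\lambda$ to an integer. The remainder is a bounded element of $\Lambda$, so it has an integer representation with bounded coefficients. We obtain

$$
x=\sum_{(\tau,\lambda)\in\mathcal P}k_{\tau,\lambda}\lambda,\qquad k_{\tau,\lambda}\in\mathbb Z,\qquad k_{\tau,\lambda}/\sqrt{m_\tau}\to0\ \text{in probability}. \tag{4}
$$

**Step 4: total variation.** We use the familiar principle that smoothness upgrades a weak limit to a local one; see Röllin and Ross [2015].

For $(\tau,\lambda)\in\mathcal P$, apply (2) with $q=\lceil m_\tau/D\rceil$. The number $N$ of increments equal to $\lambda$ is binomial with mean $\Omega(m_\tau)$. Unimodality of the binomial distribution gives $\|\partial_\lambda b_\lambda^N\|\le2/\sqrt{N+1}$. Hence $\|\partial_\lambda\mu_X\|=O(m_\tau^{-1/2})$.

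Fix $\delta>0$. Let $\kappa$ be the law of $\sum_{\mathcal P}U_{\tau,\lambda}\lambda$, where the $U_{\tau,\lambda}$ are independent uniform integers in $[0,\delta\sqrt{m_\tau}]$. Shifting one step at a time gives $\|\kappa\mu_X-\mu_X\|=O(\delta)$. By (4),

$$
\|\kappa\mu_G-\kappa\mu_H\|\le\mathbb E\|\delta_x\kappa-\kappa\|\to0 .
$$

Thus $\limsup\|\mu_G-\mu_H\|=O(\delta)$ for every $\delta>0$, a contradiction. ∎

### A.4 Proof of Theorem 4.3

Constants $C$ depend only on $L$ and $\eta$ and may change between occurrences. We may assume that $n$ is large. Reducing each coordinate modulo $n2^p$ loses no information, so we work in a finite abelian group of size at most $e^B$. Put

$$
k=\lceil10/\eta\rceil,\qquad t=\lceil Bn^{\eta/2}\rceil,\qquad \varepsilon=n^{-\eta/5},\qquad N=\lceil B\rceil+k .
$$

Take $K$ from Lemma A.1 at radius $r=10Lk$, and draw independent anchors $a_1,\dots,a_K$.

**Step 1: a smoothing that changes neither law much.** A *pattern* consists of a type occurring in $G$, an injective coloring of its ball by $[K]$, and a set of non-root nodes. Give that set fresh IDs and give the other nodes their anchors. Then change the root to a fresh ID.

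Conditional on the anchors, let $\rho_1,\dots,\rho_Q$ be the laws of the resulting changes in the pooled sum, one for each pattern. Here $Q\le C$. Averaged over the anchors, each $\rho_i$ is the corresponding $\nu_\tau$.

Let $\rho$ be the uniform mixture of the $\rho_i$ and their reflections. Put $\sigma=(1+\rho)/2$ and $\kappa=\sigma^t$. Symmetry gives $\sigma-1=-\frac14\mathbb E_{\lambda\sim\rho}[\partial_\lambda\partial_{-\lambda}]$, so

$$
\|\kappa\mu_X-\mu_X\|\le\frac t4\,\mathbb E_{\lambda\sim\rho}\|\partial_\lambda\partial_{-\lambda}\mu_X\| .
$$

After averaging over the anchors, $\lambda$ has a mixture of the laws $\nu_\tau$. For each $\tau$, apply (2) with $2\lfloor m/(2D)\rfloor$ factors, split into equal groups with products $\beta,\beta'$. Since $\partial_{-\lambda}=-\delta_{-\lambda}\partial_\lambda$, Cauchy–Schwarz and Lemma A.2 give

$$
\mathbb E_{\lambda\sim\nu_\tau}\|\partial_\lambda\partial_{-\lambda}\mu_X\|\le\mathbb E\big[\|\partial_\lambda\beta\|\,\|\partial_\lambda\beta'\|\big]\le CB/m .
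$$

We can therefore fix anchors for which

$$
\|\kappa\mu_G-\mu_G\|+\|\kappa\mu_H-\mu_H\|\le CtB/m\le Cn^{-\eta/2}. \tag{5}
$$

**Step 2: products of increments.** A *$j$-monomial* is a signed measure

$$
\mathbb E[\delta_Y\partial_{\lambda_1}\cdots\partial_{\lambda_j}],
$$

where the $\lambda_i$ are independent, each has one of the laws $\rho_1,\dots,\rho_Q$, and $Y$ may depend on them arbitrarily. A measure has *$j$-size* at most $M$ if it is a linear combination of $j$-monomials whose absolute coefficients sum to at most $M$. Taking independent copies shows that, under convolution, the indices $j$ add and the size bounds multiply.

Call a character $\theta$ *good* if $\mathbb E_{\lambda\sim\rho_i}|\theta(\lambda)-1|\le\varepsilon$ for every $i$. If $f$ has $j$-size at most $M$, then

$$
\|f\|\le2^jM,\qquad |\hat f(\theta)|\le\varepsilon^jM\ \ (\theta\text{ good}),\qquad \|\kappa f\|\le(Cn^{-\eta/4})^jM\ \ (1\le j\le N). \tag{6}
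$$

The first two bounds follow from the definitions and independence. For the third, bound a monomial's contribution by $\mathbb E\|\sigma^{t-j}\partial_{\lambda_1}\cdots\partial_{\lambda_j}\|$. Since $\rho_i\le2Q\rho$, we may replace all laws by $\rho$ at a cost of $(2Q)^j$. Now use $\sigma=\mathbb E_{\lambda\sim\rho}b_\lambda$ and Lemma A.2, noting that $N\le CB\le t$.

**Step 3: cluster expansion.** Fix $X\in\{G,H\}$ and a coloring $\chi$ by $[K]$, with anchored assignment $\alpha$. Draw one fresh ID for each node. Let $Y_W$ be the change in the pooled sum when the nodes in $W$ receive their fresh IDs. Define

$$
\omega(U)=\sum_{W\subseteq U}(-1)^{|U\setminus W|}\,\mathbb E\delta_{Y_W}.
$$

Möbius inversion gives $\mu_X=\delta_{S_X(\alpha)}\sum_U\omega(U)$.

Call two nodes *linked* if their distance is at most $2L$. A *polymer* is a nonempty set connected by links. Two polymers are *compatible* if they are disjoint and unlinked. Changes on compatible polymers add and are independent. Hence $\omega(U)$ is the product of $\omega(\gamma)$ over the components $\gamma$ of $U$.

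For a polymer $\gamma$, choose a largest subset $J$ with pairwise distances greater than $4L$, and put $j(\gamma)=|J|$. Then $|\gamma|\le Dj(\gamma)$, and

$$
\omega(\gamma)=\sum_{W\subseteq\gamma\setminus J}\pm\,\mathbb E\Big[\delta_{Y_W}\prod_{v\in J}\partial_{Y_{W\cup\{v\}}-Y_W}\Big].
$$

The increments in each product depend on disjoint balls and have pattern laws. Thus $\omega(\gamma)$ has $j(\gamma)$-size at most $2^{|\gamma|}$.

A *cluster* $\Gamma$ is a finite nonempty multiset of polymers with connected union. Write $|\Gamma|=\sum_{\gamma\in\Gamma}|\gamma|$. We use the following case of the theorem of Kotecký and Preiss [1986].

> If each node has at most $D$ links, there are $c=c(D)\in(0,1)$ and real coefficients $u(\Gamma)$, depending only on the multiplicities and compatibility relations in $\Gamma$, such that $\sum_{\Gamma:\,v\in\bigcup\Gamma}|u(\Gamma)|c^{|\Gamma|}\le1$ for each node $v$. For complex weights with $|x_\gamma|\le c^{|\gamma|}$, the sum of $\prod x_\gamma$ over all compatible families equals $\exp\big(\sum_\Gamma u(\Gamma)\prod_{\gamma\in\Gamma}x_\gamma\big)$.

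For good $\theta$ and large $n$, we have $|\hat\omega(\gamma)(\theta)|\le(2\varepsilon^{1/D})^{|\gamma|}\le c^{|\gamma|}$, so the theorem applies.

Put $j(\Gamma)=\sum_{\gamma\in\Gamma}j(\gamma)$ and $\omega(\Gamma)=\prod_{\gamma\in\Gamma}\omega(\gamma)$. Consider any collection of clusters with $j(\Gamma)=j$ whose unions contain a fixed node. Since $|\Gamma|\le Dj$, the sum of $u(\Gamma)\omega(\Gamma)$ over that collection has $j$-size at most $(2/c)^{Dj}\le C^j$.

**Step 4: small clusters cancel.** The union of $\Gamma$ is linked and is covered by $j(\Gamma)$ balls of radius $4L$. Its diameter is therefore at most $10L(j(\Gamma)-1)+8L$. Its weight and $j(\Gamma)$ depend only on its colored $2L$-neighborhood. If $j(\Gamma)<k$, that neighborhood lies in the $r$-ball of each node of the union.

Divide the contribution of each such cluster equally among the nodes of its union. Each node's share, and its anchored embedding, are then determined by its colored $r$-ball. For good $\theta$, we obtain

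$$
\hat\mu_X(\theta)=\Phi_\theta(g(X,\chi))\,\exp\sum_{j\ge k}\hat T_j(X,\chi)(\theta),\qquad T_j(X,\chi)=\sum_{j(\Gamma)=j}u(\Gamma)\omega(\Gamma). \tag{7}
$$

Here $\Phi_\theta$ is a homomorphism to $\mathbb C^\times$ that does not depend on $X$ or $\chi$. Each $T_j$ has $j$-size at most $nC^j$.

The left side of (7) does not depend on $\chi$. For a recoloring $(\chi,\chi')$ at $v$, it follows that

$$
\Phi_\theta\big(g(X,\chi')-g(X,\chi)\big)=\exp\sum_{j\ge k}\big(\hat T_j(X,\chi)-\hat T_j(X,\chi')\big)(\theta).
$$

Only clusters within distance $2L$ of $v$ contribute to these differences, so each has $j$-size at most $C^j$.

Apply this identity to the $O(n)$ recolorings in Lemma A.1, and substitute in (7). There are measures $d_j$, independent of $\theta$ and of $j$-size at most $nC^j$, such that

$$
\hat\mu_G(\theta)=\hat\mu_H(\theta)\exp\sum_{j\ge k}\hat d_j(\theta)\qquad(\theta\text{ good}). \tag{8}
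$$

**Step 5: returning to total variation.** Define measures $p_j$ by the formal identity

$$
\exp\sum_{j\ge k}d_jz^j=1+\sum_{j\ge k}p_jz^j .
$$

The $j$-size of $p_j$ is bounded by the coefficient of $z^j$ in $\exp(n\sum_{i\ge k}C^iz^i)$. At $z=(2Cn^{1/k})^{-1}$, this series is at most $e$. Hence $p_j$ has $j$-size at most $(Cn^{\eta/10})^j$.

Let $P=\sum_{j=k}^Np_j$. By (6),

$$
\|\kappa\mu_HP\|\le\sum_{j=k}^N(Cn^{-3\eta/20})^j\le C/n. \tag{9}
$$

It remains to bound $R=\kappa(\mu_G-\mu_H-\mu_HP)$. For good $\theta$, equations (6) and (8) give

$$
|\hat R(\theta)|\le\sum_{j>N}(Cn^{-\eta/10})^j\le Ce^{-B}/n .
$$

For any other $\theta$,

$$
0\le\hat\sigma(\theta)=1-\tfrac14\mathbb E_{\lambda\sim\rho}|\theta(\lambda)-1|^2\le1-\frac{\varepsilon^2}{4Q}.
$$

Thus $|\hat\kappa(\theta)|\le\exp(-Bn^{\eta/10}/(4Q))$. Also, (6) gives $2+\|P\|\le n^N\le n^{CB}$. For large $n$, we again have $|\hat R(\theta)|\le e^{-B}/n$.

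The group has at most $e^B$ elements, so Fourier inversion gives $\|R\|\le C/n$. Together with (5) and (9), this proves the theorem. ∎

### A.5 Proof of Theorem 5.1

**Part 1.** If two independent draws give the same embedding almost surely, that embedding is almost surely constant. Its law depends only on the $L$-ball type, so the constant does too. The $L$-ball counts therefore determine the pooled sum.

**Part 2.** We use a version of the construction of Cai et al. [1992]. Let $F$ be a connected cubic graph on $N$ vertices, and let $t\in\mathbb F_2^{V(F)}$. Define $X(t)$ as follows.

- Each edge $e$ of $F$ gives two adjacent *edge nodes* $(e,0),(e,1)$.
- Each vertex $u$ gives four *vertex nodes* $(u,x)$, where $x$ assigns bits to the edges at $u$ with sum $t_u$. The node $(u,x)$ is adjacent to each $(e,x_e)$.

A binary feature distinguishes the two kinds of nodes. Their degrees are five and three.

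In the first layer, each edge node marks itself if its ID is lexicographically smaller than its partner's. In the second, a vertex node outputs $1$ if all its neighbors are marked. All other nodes output $0$. If the marked nodes are $(e,y_e)$, the pooled sum modulo two is

$$
\sum_u\Big(1+t_u+\sum_{e\ni u}y_e\Big)=N+\sum_ut_u .
$$

This is independent of the IDs and separates $G=X(0)$ from $H=X(\mathbf 1_{u_0})$, for any vertex $u_0$. It is a homomorphism applied to $h_2$, so $c_2(G)\ne c_2(H)$.

For completeness, we recall why these graphs are hard to distinguish. Say that $y\in\mathbb F_2^{E(F)}$ has *defect* $u$ if its vector of sums at the vertices is $\mathbf 1_{u_0}+\mathbf 1_u$. Adding $y$ to all labels gives an isomorphism between $G$ and $H$ after the vertex nodes over $u$ are removed. Adding the indicator of a path starting at $u$ moves the defect to the other endpoint.

Call the nodes over one vertex or edge of $F$ a *block*. For large $F$, the defect can be moved far from any given block. This matches the $k$-balls of its nodes, so the $k$-ball counts agree.

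Take $F$ to be a sufficiently large cubic expander, so that deleting at most $2k+2$ vertices leaves a component with more than $N/2$ vertices. Indistinguishability by $k$-WL is equivalent to a win for Duplicator in the bijective $(k+1)$-pebble game [Cai et al., 1992; Hella, 1996].

Each pebble occupies one vertex of $F$ or the two endpoints of an edge. Duplicator maintains a shift $y$ that matches the pebbles and has its defect in the large unoccupied component. After a pebble is lifted, she defines her bijection separately on each block. She moves the defect along an unoccupied path into the large component that remains when this block is also occupied, and uses the resulting shift on the block. The path does not change the shift on any remaining pebbled node. The condition is preserved, so she wins. ∎

### A.6 Proof of Theorem 5.2

Put $\ell=4r+4$. Call a graph *admissible* if it has girth at least $\ell$ and its nodes can be assigned the stable 1-WL colors of $G$, using every color, with the same features and numbers of neighbors of each color as in $G$. Its $2r$-balls are trees determined by their root colors. By (1), all admissible graphs share one lattice $\Lambda=\Lambda_r(G)$.

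A *switch* replaces edges $uv,u'v'$ by $uv',u'v$, where $u,u'$ have the same color and so do $v,v'$. Suppose that the two edges are at distance greater than $2r$ and that both graphs are admissible. We claim that the switch preserves $h_r$ modulo $\Lambda$.

The radius-$r$ neighborhoods of the two edges are disjoint trees, with an isomorphism taking $u,v$ to $u',v'$. Choose an order in which corresponding nodes are consecutive. In any affected $r$-ball, the switch replaces one branch by the corresponding branch of the other tree. The distance condition ensures that the new branch is disjoint from the rest of the ball. Each ordered ball therefore keeps its type, which proves the claim.

Let $Y$ be a disjoint union of copies $G_e$ of $G$, one for each edge $e$ of $G$. In $G\sqcup Y$, switch each $e$ with its copy in $G_e$. By 1-WL equivalence, there is a bijection between the edges of $H$ and $G$ that preserves endpoint colors. Use it to perform the corresponding switches in $H\sqcup Y$. Each switch uses edges in different components and preserves admissibility.

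Both resulting graphs have the same form. Each copy $G_e$ has lost one edge, whose endpoints we call *ports*. Each port is attached to exactly one original node, which has the color of the port's former partner.

Identify the original nodes of $G$ and $H$ by a color-preserving bijection. Corresponding nodes have equally many ports of each color. The two attachments therefore differ by a permutation of ports that preserves their colors and their former partners' colors. Write it as a product of transpositions of this kind. Each is a switch, or does nothing when both ports are attached to the same node.

A path inside one copy between its two ports has length at least $\ell-1$. Hence every intermediate graph is admissible, and attachment edges at different original nodes are at distance greater than $2r$. The claim applies to every switch, and gives

$$
h_r(G)+h_r(Y)\equiv h_r(H)+h_r(Y)\pmod\Lambda
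$$

for arbitrary orders. Thus $c_r(G)=c_r(H)$. ∎

## B Future work

Theorem 4.3 reaches pooled sums of almost $\sqrt n$ bits, while $O(n\log n)$ bits recover the graph. We do not know whether it extends to $n^{1-\eta}$ bits. The radius in Theorem 4.1 comes from compactness, and an explicit bound would be useful. Our results also leave open the case of unbounded degree, and whether a trained network can find the few components of the characteristic coset that a given task requires.
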